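\documentclass[12pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\node}[1]{\langle #1\rangle}

\begin{document}
\title{Finding a row-equivalent matrix of optimal tree-depth takes double exponential time under~ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The branch-depth, or contraction$^*$-depth, of a matrix is the least dual tree-depth that can be reached by row operations. Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a showed that over a fixed finite field, a row-equivalent matrix of the optimal depth~$d$ can be found in time $2^{2^{O(d)}}$ times a polynomial, and they used this algorithm to precondition integer programs. For graph tree-depth and for matroid branch-width, the dependence $2^{O(d^2)}$ is known to suffice.

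We show that the double exponential dependence is necessary under the Exponential Time Hypothesis (ETH). Over every field, it is $\NP$-hard to decide whether a zero-one matrix with $n$ columns has branch-depth at most~$d$, even if $d\le 3\log_2 n$, the branch-width is at most nine and the matrix already has dual tree-depth at most $d+1$. Under ETH, not even an additive error $o(d/\log d)$ can be achieved with the dependence $2^{\poly(d)}$. In the other direction, we show that over a fixed finite field or the rationals, a row-equivalent matrix of dual tree-depth $O(d^3)$ can be found in time $2^{O(d)}$ times a polynomial.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many tractable classes of integer programs are defined by a block structure of the constraint matrix. One general measure of such structure is the dual tree-depth, and integer programming is fixed parameter tractable when parameterized by the dual tree-depth together with the largest entry~\cite{KouLO18}. Row operations leave the set of solutions unchanged, but they can destroy or create the block structure. This raises the problem of finding the best matrix among those row-equivalent to a given one.

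Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a~\cite{ChaCKKP22} proved that the least dual tree-depth of a matrix row-equivalent to~$A$ is the \emph{branch-depth} $\bd(A)$ of the column matroid of~$A$. This parameter is due to Kardo\v s, Kr\'al', Liebenau and Mach~\cite{KarKLM17}. Later papers call it \emph{contraction$^*$-depth} to distinguish it from the branch-depth of~\cite{DevKO20}; we keep the name used in~\cite{ChaCKKP22}. Two algorithms for matrices of branch-depth at most~$d$ are given in~\cite{ChaCKKP22}. The first runs in polynomial time and reaches dual tree-depth at most~$4^d$. The second reaches the optimum, but its running time is double exponential in~$d$ over a fixed finite field, and the bound given over the rationals is triple exponential.

Bria\'nski et al.~\cite{BriKKPS22} later used the second algorithm as a subroutine in further preconditioners, and they showed that computing the branch-depth is $\NP$-complete. Gajarsk\'y, Pek\'arkov\'a and Pilipczuk~\cite{GajPP25} bounded the size of obstructions over finite fields. To our knowledge, no previous result excludes an exact algorithm with the dependence $2^{\poly(d)}$, and the closest relatives of the parameter suggest that there should be one. Reidl et al.~\cite{ReiRSS14} decide whether a graph has tree-depth at most~$d$ in time $2^{O(d^2)}n$, and their method runs in polynomial time on graphs of bounded tree-width. Korhonen and Oum~\cite{KorO26} recently obtained the dependence $2^{O(d^2)}$ for matroid branch-width, where the earlier algorithms over finite fields were at least double exponential.

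We show that branch-depth behaves differently. Our results are the following.
\begin{itemize}
\item Computing the branch-depth is $\NP$-hard for zero-one matrices of logarithmic branch-depth and bounded branch-width (Theorem~\ref{thm:main}). Hence, under ETH, the finite field algorithm of~\cite{ChaCKKP22} is optimal up to the constant in the top exponent (Corollary~\ref{cor:eth}).
\item Under ETH, the dependence stays double exponential for every constant additive error, and it cannot be $2^{\poly(d)}$ for an additive error $o(d/\log d)$ (Theorem~\ref{thm:gap}).
\item Over a fixed finite field or the rationals, the guarantee $4^d$ can be improved to $O(d^3)$ in single exponential time (Theorem~\ref{thm:cubic}).
\end{itemize}
Double exponential lower bounds for problems in $\NP$ are rare; see~\cite{CygPP16,FouGKLMST24} for examples. We derive ours from hardness for logarithmic values of the parameter, as Cygan, Pilipczuk and Pilipczuk~\cite{CygPP16} did for Edge Clique Cover. Our bounds concern finding the block structure. Solving an integer program whose structure is already given is a different problem, for which a double exponential lower bound was proved by Knop, Pilipczuk and Wrochna~\cite{KnoPW20}.

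\subsection{Statement of results}

We write $|A|$ for the length of the encoding of a matrix~$A$, and all logarithms are binary. The remaining definitions are in Section~\ref{sec:notation}.

\begin{theorem}
\label{thm:main}
Let $\FF$ be any field. Given a zero-one matrix~$A$ with $n$ columns and an integer $d\le 3\log n$, it is $\NP$-hard to decide whether $\bd(A)\le d$ over~$\FF$. This holds even if $A$ has branch-width at most nine and comes with an elimination forest of its dual graph of height at most $d+1$.
\end{theorem}

\begin{corollary}
\label{cor:eth}
Assume ETH. There is $\varepsilon>0$ such that, for every field~$\FF$, no algorithm decides in time $2^{2^{\varepsilon d}}\poly(|A|)$ whether a zero-one matrix~$A$ satisfies $\bd(A)\le d$ over~$\FF$. This holds even for the instances described in Theorem~\ref{thm:main}.
\end{corollary}

The corollary is also tight over the rationals when the entries are bounded. Indeed, the third exponential in~\cite{ChaCKKP22} disappears if the reduction to finite fields is carried out with a smaller prime.

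\begin{proposition}
\label{prop:rational}
Given an integer~$d$ and an integer matrix~$A$ with entries of absolute value at most~$\Delta$, one can in time $(2\Delta)^{2^{O(d)}}\poly(|A|)$ either conclude that $\bd(A)>d$ over~$\QQ$, or find a row-equivalent rational matrix of dual tree-depth $\bd(A)$.
\end{proposition}

The next two theorems concern approximation. Table~\ref{tab:summary} compares all the bounds.

\begin{theorem}
\label{thm:gap}
Assume ETH. There is $\varepsilon>0$ such that the following holds for zero-one matrices~$A$ over every field and for all fixed positive integers $t$ and~$c$.
\begin{itemize}
\item No algorithm running in time $2^{2^{\varepsilon d/t}}\poly(|A|)$ distinguishes $\bd(A)\le d$ from $\bd(A)\ge d+t$.
\item No algorithm running in time $2^{O(d^c)}\poly(|A|)$ distinguishes $\bd(A)\le d$ from $\bd(A)\ge d+\frac{\varepsilon d}{c\log d}$.
\end{itemize}
\end{theorem}

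\begin{theorem}
\label{thm:cubic}
Let $\FF$ be a fixed finite field or~$\QQ$. Given an integer~$d$ and a matrix~$A$ over~$\FF$, one can in time $2^{O(d)}\poly(|A|)$ either conclude that $\bd(A)>d$, or find a row-equivalent matrix of dual tree-depth at most $d(3d+1)(4d+1)+1$.
\end{theorem}

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|ll|}
\hline
Dual tree-depth of the output & Dependence on $d$ & Source\\
\hline
$d$ & $2^{2^{O(d)}}$ suffices & \cite{ChaCKKP22}\\
$d$ & $2^{2^{\varepsilon d}}$ does not suffice & Corollary~\ref{cor:eth}\\
$d+t-1$ & $2^{2^{\varepsilon d/t}}$ does not suffice & Theorem~\ref{thm:gap}\\
$d+o(d/\log d)$ & $2^{\poly(d)}$ does not suffice & Theorem~\ref{thm:gap}\\
$O(d^3)$ & $2^{O(d)}$ suffices & Theorem~\ref{thm:cubic}\\
$4^d$ & polynomial time suffices & \cite{KarKLM17,ChaCKKP22}\\
\hline
\end{tabular}
\end{center}
\caption{The cost of finding a row-equivalent matrix of small dual tree-depth for a matrix of branch-depth at most~$d$ over a fixed finite field. The lower bounds assume ETH.}
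\label{tab:summary}
\end{table}

We do not know whether dual tree-depth $O(d)$ can be reached with the dependence $2^{\poly(d)}$, or whether Theorem~\ref{thm:main} holds for graphic matroids.

The source of the hardness is visible in the $(N-1)\times N$ matrix
\[
\begin{pmatrix}
1&1& & & \\
 &1&1& & \\
 & &\ddots&\ddots& \\
 & & &1&1
\end{pmatrix},
\qquad N=2^h.
\]
Its dual graph is a path, which has a unique elimination forest of height~$h$. Its columns, however, form a circuit, and a circuit has no preferred order. After row operations, \emph{every} way of repeatedly halving the set of columns gives a matrix of dual tree-depth~$h$. So there are double exponentially many optimal choices, and the parts on a fixed level are arbitrary sets of equal size. We use these parts as bins. We then add rows that tie columns together into items, in such a way that the optimal depth can be attained only if the items can be packed into the bins. Exact packing is hard for numbers of polynomial size, for which the depth is logarithmic.

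\subsection{Structure of the paper}

Section~\ref{sec:notation} contains the definitions and the results that we quote. In Section~\ref{sec:hier}, we express the branch-depth as the optimum of a recursive partitioning problem. Section~\ref{sec:hard} presents the reduction and proves Theorem~\ref{thm:main}. The bounds under ETH are derived in Section~\ref{sec:lower}, together with consequences for kernels and for incidence tree-depth. Sections~\ref{sec:rational} and~\ref{sec:cubic} contain the proofs of Proposition~\ref{prop:rational} and Theorem~\ref{thm:cubic}.

\section{Notation}
\label{sec:notation}

The \emph{depth} of a vertex of a rooted forest is its distance from the root of its tree, and the \emph{height} of the forest is the largest number of vertices on a root-to-leaf path. Two vertices are \emph{comparable} if they lie on a common root-to-leaf path. An \emph{elimination forest} of a graph is a rooted forest on its vertex set in which adjacent vertices of the graph are comparable. The \emph{tree-depth} of the graph is the least height of such a forest.

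All matrices are assumed to be non-zero. The vertices of the \emph{dual graph} of a matrix~$A$ are its rows, and two rows are adjacent if their supports intersect. The tree-depth of this graph is the \emph{dual tree-depth} $\td_D(A)$. By~\cite[Theorem 1]{ChaCKKP22},
\[\bd(A)=\min\{\td_D(A'): A'\mbox{ is row-equivalent to }A\},\]
and the reader may take this as the definition of branch-depth.

Let $E$ be the set of (indices of) columns of~$A$, let $r$ be the rank function of the column matroid, and let $R\subseteq\FF^E$ be the row space. For $X\subseteq E$, let $R_X$ consist of the vectors of~$R$ whose support is contained in~$X$. We set
\[\rho(X)=\dim R_X=r(E)-r(E\setminus X).\]
In particular, $\rho$ depends on the matroid only. For disjoint sets $X$ and~$Y$, let
\[\kappa(X,Y)=\rho(X\cup Y)-\rho(X)-\rho(Y),\]
which is the codimension of $R_X\oplus R_Y$ in $R_{X\cup Y}$. If $X'\subseteq X$ and $Y'\subseteq Y$, then $R_{X'\cup Y'}\cap(R_X\oplus R_Y)=R_{X'}\oplus R_{Y'}$, and so
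\begin{equation}
0\le\kappa(X',Y')\le\kappa(X,Y).\label{eq:mono}
\end{equation}
The connectivity function of the matroid is $\lambda(X)=r(X)+r(E\setminus X)-r(E)=\kappa(X,E\setminus X)$. A \emph{branch-decomposition} is a tree of maximum degree at most three with leaf set~$E$. Each of its edges splits $E$ into two sets $X$ and $E\setminus X$, and the \emph{width} is the maximum of $\lambda(X)$ over all edges. The \emph{branch-width} of~$A$ is the least width of a branch-decomposition.

The lower bounds use two external facts. First, ETH implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$~\cite{ImpP01}. Second, the following problem is $\NP$-complete even if its numbers are written in unary~\cite[Problem SP16]{GarJ79}.
\begin{quote}
\textsc{Numerical Matching}. Given positive integers $\sigma$ and $\alpha_i,\beta_i,\gamma_i\le\sigma$ for $i=1,\ldots,k$ with $\sum_i(\alpha_i+\beta_i+\gamma_i)=k\sigma$, decide whether there are permutations $\pi$ and $\tau$ such that $\alpha_i+\beta_{\pi(i)}+\gamma_{\tau(i)}=\sigma$ for all~$i$.
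\end{quote}
We always use the unary encoding for this problem.

The remaining results are needed only in Sections~\ref{sec:rational} and~\ref{sec:cubic}. We state them for matrices over a finite field or~$\QQ$. A matrix is in \emph{standard form} if each row has a designated column, its \emph{pivot}, which has a one in this row and zeros elsewhere.

\begin{proposition}[{\cite[Proposition 3.4]{KarKLM17}}]
\label{prop:circuit}
If $\bd(A)\le d$, then no circuit of the column matroid of~$A$ has more than $2^d$ elements.
\end{proposition}

\begin{theorem}[{\cite[Corollary 3.17]{KarKLM17}, \cite[Section 5]{ChaCKKP22}}]
\label{thm:kklm}
Given $d$ and a matrix~$A$ with independent rows, one can in polynomial time either conclude that $\bd(A)>d$, or find a row-equivalent matrix in standard form together with an elimination forest of its dual graph of height at most~$4^d$.
\end{theorem}

\begin{theorem}[{\cite[Sections 4 and 7]{ChaCKKP22}}]
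\label{thm:finite}
Given $d$ and a matrix~$A$ over the $q$-element field, one can in time $q^{2^{O(d)}}\poly(|A|)$ either conclude that $\bd(A)>d$, or find a row-equivalent matrix together with an elimination forest of its dual graph of height $\bd(A)$.
\end{theorem}

\begin{theorem}[{\cite{OumS06}, see \cite[Corollary 6.4]{KorO26}}]
\label{thm:os}
Given $d$ and a matrix~$A$, one can in time $8^d\poly(|A|)$ either conclude that the branch-width of~$A$ exceeds~$d$, or find a branch-decomposition of width at most $3d+1$.
\end{theorem}

\section{Branch-depth and hierarchies}
\label{sec:hier}

In this section, we describe the branch-depth in a way that involves no choice of a basis. The description is close to the recursive definitions of the parameter, see~\cite{BriKKPS22,BalHJP26}, and the expression~\eqref{eq:load} below has the form used by Hlin\v en\'y and Whittle~\cite{HliW06} to define matroid tree-width. We need a version in which prescribed groups of columns are never separated, and we prove it from scratch.

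A \emph{hierarchy} on a non-empty finite set~$V$ is a rooted tree whose nodes are non-empty subsets of~$V$. Its root is~$V$, its leaves are the singletons, and every other node has two children, which partition it. Every laminar family of non-empty subsets of~$V$ can be extended to a hierarchy. Given a hierarchy and a non-empty set $W\subseteq V$, we write $\node{W}$ for the smallest node containing~$W$.

Let $\rho$ be any function on the subsets of~$V$. The \emph{cost} of a leaf $\{v\}$ is $\rho(\{v\})$, and the cost of a node~$S$ with children $S_1$ and $S_2$ is $\rho(S)-\rho(S_1)-\rho(S_2)$. The \emph{load} of $v\in V$ is the total cost of the nodes containing~$v$, and the load of the hierarchy is the largest load of an element. The sum telescopes to
\begin{equation}
\load(v)=\rho(V)-\sum_{S}\rho(S),\label{eq:load}
\end{equation}
where $S$ ranges over the maximal nodes that do not contain~$v$.

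Suppose now that the columns of a matrix~$A$ are partitioned into \emph{blocks} $E_v$, $v\in V$. We identify a set $S\subseteq V$ with the union of its blocks, which defines $R_S$ and $\rho(S)$.

\begin{lemma}
\label{lm:forest}
Suppose that each row of~$A$ is assigned to a node of a hierarchy on~$V$ that contains its support, and that for every $v\in V$ at most $d$ rows are assigned to nodes containing~$v$. Then the dual graph of~$A$ has an elimination forest of height at most~$d$.
\end{lemma}

\begin{proof}
Order the rows assigned to each node arbitrarily. Declare a row~$y$ to be an ancestor of a row~$y'$ if the node of~$y$ strictly contains the node of~$y'$, or if the two nodes are equal and $y$ comes first. This defines a rooted forest of height at most~$d$. Rows with intersecting supports are assigned to intersecting nodes, and so they are comparable.
\end{proof}

A set~$X$ of columns is \emph{round} if any two vectors of the row space that are both non-zero somewhere on~$X$ are both non-zero in a common column of~$X$. A single column is always round.

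\begin{lemma}
\label{lm:hier}
If all blocks $E_v$, $v\in V$, are round, then $\bd(A)$ equals the least load of a hierarchy on~$V$.
\end{lemma}

\begin{proof}
Consider a hierarchy of load~$d$. We choose a basis of $R_S$ for every node~$S$, starting from the leaves. At a leaf, we take any basis. At a node~$S$ with children $S_1$ and~$S_2$, we extend the union of the bases of $R_{S_1}$ and $R_{S_2}$, which is independent, to a basis of~$R_S$. The number of vectors introduced at a node is equal to its cost. By Lemma~\ref{lm:forest}, the basis obtained at the root forms a matrix of dual tree-depth at most~$d$. After adding zero rows if necessary, this matrix is row-equivalent to~$A$. Hence $\bd(A)\le d$.

Conversely, consider a matrix row-equivalent to~$A$ with an elimination forest of height at most~$d$. By deleting rows, we may assume that its rows form a basis of~$R$. Since $E_v$ is round, the rows that are non-zero on~$E_v$ form a clique of the dual graph. Fix a root-to-leaf path $P_v$ of the forest that contains all of them. For a row~$y$, let
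\[S_y=\{v\in V: y\in P_v\}.\]
Then $y\in R_{S_y}$, and in particular $S_y\ne\emptyset$. If $y$ is an ancestor of~$y'$, then $S_{y'}\subseteq S_y$, and if $y$ and $y'$ are incomparable, then $S_y\cap S_{y'}=\emptyset$. So there is a hierarchy in which every set $S_y$ is a node.

Fix $v\in V$. For each row $y\notin P_v$, the node $S_y$ avoids~$v$, and so $y\in R_S$ for some maximal node~$S$ avoiding~$v$. As the rows are independent, the sum in~\eqref{eq:load} is at least $\rho(V)-|P_v|$. It follows that $\load(v)\le|P_v|\le d$.
\end{proof}

Over a finite field or~$\QQ$, both conversions in this proof take polynomial time.

\section{Construction of hard matrices}
\label{sec:hard}

We first encode \textsc{Numerical Matching} by the loads of a set function~$\varphi$, and then we realize $\varphi$ by a matrix. Fix an instance of \textsc{Numerical Matching}. Let $Q$ and $K$ be the least powers of two with $Q\ge 2\sigma$ and $K\ge k$. Define
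\[N=2^h=8QK\qquad\mbox{and}\qquad V=\{1,\ldots,N\},\]
and note that $N\le 64\sigma k$. We cut $V$ into consecutive intervals
\[X_1,Y_1,Z_1,\;\ldots,\;X_k,Y_k,Z_k,\;X_{k+1},\ldots,X_K,\]
which we call \emph{items}. Their sizes are
\[|X_i|=5Q-\sigma+\alpha_i,\qquad |Y_i|=2Q+\beta_i,\qquad |Z_i|=Q+\gamma_i\]
for $i\le k$, and $|X_i|=8Q$ for $i>k$. The sizes add up to~$N$. For $i\le k$, we have
\begin{equation}
4Q<|X_i|\le 5Q,\qquad 2Q<|Y_i|\le\tfrac52Q,\qquad Q<|Z_i|\le\tfrac32Q.\label{eq:sizes}
\end{equation}
The first element of each of $X_1,\ldots,X_K$ is \emph{marked}. Set $\varphi(\emptyset)=0$ and, for non-empty $S\subseteq V$,
\[\varphi(S)=3(|S|-1)+\#\{\mbox{items contained in }S\}+2\cdot\#\{\mbox{marked elements of }S\}.\]

Consider a hierarchy on~$V$, with costs taken with respect to~$\varphi$. Every item has at least two elements. So a leaf costs two if its element is marked and zero otherwise. Any other node~$S$ costs three plus the number of items~$W$ with $\node{W}=S$. Let $s(v)$ be the number of items~$W$ with $v\in\node{W}$. Then
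\begin{equation}
\load(v)=3\depth(v)+s(v)+\begin{cases}2&\mbox{if $v$ is marked,}\\0&\mbox{otherwise,}\end{cases}\label{eq:phi}
\end{equation}
where $\depth(v)$ is the depth of the leaf~$\{v\}$. Every element lies in an item, so $s(v)\ge1$.

\begin{lemma}
\label{lm:yes}
If the instance has a solution, then some hierarchy has load at most $3h+3$.
\end{lemma}

\begin{proof}
Let $\pi$ and $\tau$ be a solution. Set $B_i=X_i\cup Y_{\pi(i)}\cup Z_{\tau(i)}$ for $i\le k$ and $B_i=X_i$ for $i>k$. These $K$ sets have size $8Q$ and partition~$V$. Take a hierarchy with all leaves at depth~$h$ in which each $B_i$ is a node, and one child of~$B_i$ consists of $4Q$ elements of~$X_i$ including the marked one.

If an item~$W$ is contained in~$B_i$, then so is~$\node{W}$. Hence $s(v)\le3$ for all~$v$. For $i\le k$, the items $Y_{\pi(i)}$ and $Z_{\tau(i)}$ lie in the child of~$B_i$ that has no marked element. Hence $s(v)=1$ for all marked~$v$. The lemma follows from~\eqref{eq:phi}.
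\end{proof}

\begin{lemma}
\label{lm:no}
If a hierarchy has load at most $3h+3$, then its load is exactly $3h+3$ and the instance has a solution.
\end{lemma}

\begin{proof}
By~\eqref{eq:phi}, we have $3\depth(v)+1\le 3h+3$, and so $\depth(v)\le h$ for every~$v$. There are $2^h$ leaves, so all of them have depth exactly~$h$ and the size of every node is a power of two. Using~\eqref{eq:phi} again, every marked element~$v$ has $s(v)=1$ and load exactly $3h+3$. Consequently,
\begin{equation}
\node{X_i}\not\subseteq\node{W}\qquad\mbox{for every $i$ and every item $W\ne X_i$.}\label{eq:anti}
\end{equation}

Let $B_i=\node{X_i}$. Any two nodes are nested or disjoint, so $B_1,\ldots,B_K$ are pairwise disjoint by~\eqref{eq:anti}. The size of $B_i$ is a power of two larger than~$4Q$, and thus at least~$8Q$. Since $N=8QK$, the sets $B_1,\ldots,B_K$ have size exactly $8Q$ and partition~$V$.

Let $W$ be one of the items $Y_j$ and~$Z_j$. The node $\node{W}$ meets some~$B_i$ and, by~\eqref{eq:anti}, does not contain it. Hence $W\subseteq\node{W}\subseteq B_i$. We conclude that each $B_i$ is the union of $X_i$ and some of the items $Y_j$ and~$Z_j$.

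For $i>k$, we have $B_i=X_i$. For $i\le k$, the bounds~\eqref{eq:sizes} show that $B_i$ cannot contain two of the items~$Y_j$. So each of $B_1,\ldots,B_k$ contains exactly one of them, say $Y_{\pi(i)}\subseteq B_i$. Since $|X_i|+|Y_{\pi(i)}|<8Q$, each of $B_1,\ldots,B_k$ contains at least one of the items~$Z_j$, and therefore exactly one, say $Z_{\tau(i)}\subseteq B_i$. The equality $|B_i|=8Q$ now reads $\alpha_i+\beta_{\pi(i)}+\gamma_{\tau(i)}=\sigma$.
\end{proof}

One more unit of load is always enough.

\begin{lemma}
\label{lm:always}
A hierarchy of load at most $3h+4$ whose nodes are intervals can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Let $B_i=X_i\cup Y_i\cup Z_i$ for $i\le k$ and $B_i=X_i$ for $i>k$. Split $V$ along intervals so that $B_1,\ldots,B_K$ are the nodes of depth $\log K=h-\log(8Q)$. For $i\le k$, split $B_i$ into $X_i$ and $Y_i\cup Z_i$, and then split $X_i$ into its first $Q$ elements and the rest. Complete the hierarchy by halving intervals as evenly as possible.

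We bound the loads using \eqref{eq:sizes} and~\eqref{eq:phi}. If $i>k$, then the elements of~$X_i$ have depth~$h$ and $s(v)=1$, so their load is at most $3h+3$. Let $i\le k$. Since $|Y_i\cup Z_i|\le4Q$, the elements of $Y_i\cup Z_i$ have depth at most~$h$ and $s(v)\le2$, so their load is at most $3h+2$. All elements of~$X_i$ have $s(v)=1$. The first $Q$ of them have depth $h-1$ and load at most~$3h$. The remaining ones, of which there are at most~$4Q$, are unmarked and have depth at most $h+1$. Their load is at most $3h+4$.
\end{proof}

We now define a matrix $A_t$ for every positive integer~$t$. It is built from $6t$ families $\mathcal{F}_1,\ldots,\mathcal{F}_{6t}$ of subsets of~$V$:
\begin{itemize}
\item $3t$ of the families consist of the pairs $\{j,j+1\}$, $1\le j<N$,
\item $t$ of the families consist of the items, and
\item $2t$ of the families consist of the singletons of the marked elements.
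\end{itemize}
The rows of~$A_t$ are indexed by the pairs $(\ell,W)$ with $W\in\mathcal{F}_\ell$. The columns are indexed by the pairs $(v,J)$, where $v\in V$ and $J\subseteq\{1,\ldots,6t\}$ has one or two elements. The entry in row $(\ell,W)$ and column $(v,J)$ is one if $v\in W$ and $\ell\in J$, and it is zero otherwise. The block $E_v$ consists of all columns $(v,J)$.

\begin{lemma}
\label{lm:matrix}
Over every field, the blocks of~$A_t$ are round, $\rho(S)=t\varphi(S)$ for all $S\subseteq V$, and the branch-width of~$A_t$ is at most~$9t$.
\end{lemma}

\begin{proof}
Let $C_\ell\subseteq\FF^V$ be the span of the characteristic vectors of the sets in~$\mathcal{F}_\ell$. The vectors~$y$ of the row space correspond bijectively to the tuples $(y_1,\ldots,y_{6t})$ with $y_\ell\in C_\ell$, where the entry of~$y$ in column $(v,J)$ is $\sum_{\ell\in J}y_\ell(v)$. In particular, $y$ vanishes on~$E_v$ if and only if $y_\ell(v)=0$ for all~$\ell$.

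Suppose that $y$ and $y'$ are both non-zero on~$E_v$, say $y_\ell(v)\ne0$ and $y'_{\ell'}(v)\ne0$. If $y'_\ell(v)\ne0$ or $y_{\ell'}(v)\ne0$, then both vectors are non-zero in column $(v,\{\ell\})$ or in column $(v,\{\ell'\})$, respectively. Otherwise $\ell\ne\ell'$, and both are non-zero in column $(v,\{\ell,\ell'\})$. So $E_v$ is round.

For non-empty $S\subseteq V$, the value $\rho(S)$ is the sum over~$\ell$ of the dimension of the space of vectors of~$C_\ell$ supported in~$S$. If $\mathcal{F}_\ell$ consists of the pairs, then $C_\ell$ is the hyperplane $\sum_j(-1)^jy_\ell(j)=0$, and this dimension is $|S|-1$. Each of the other families consists of disjoint sets, and the dimension is the number of its sets contained in~$S$. Hence $\rho(S)=t\varphi(S)$.

Finally, list the columns block by block, in the order of~$V$. If $P$ is an initial segment of the list that ends in~$E_v$, then
\[\lambda(P)=\rho(E)-\rho(P)-\rho(E\setminus P)\le t\bigl(\varphi(V)-\varphi(\{1,\ldots,v-1\})-\varphi(\{v+1,\ldots,N\})\bigr).\]
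The three terms in the definition of~$\varphi$ contribute at most $6$, $1$ and $2$ to the expression in parentheses; for the second term we use that the items are intervals. So $\lambda(P)\le9t$. Since $\lambda$ is at most one on single columns, the caterpillar with leaves in this order has width at most~$9t$.
\end{proof}

We summarize the properties of the construction.

\begin{theorem}
\label{thm:reduction}
Over every field, $\bd(A_t)=t(3h+3)$ if the instance of \textsc{Numerical Matching} has a solution, and $\bd(A_t)=t(3h+4)$ otherwise. The matrix~$A_t$ and an elimination forest of its dual graph of height at most $t(3h+4)$ can be constructed in time polynomial in $t$, $k$ and~$\sigma$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:hier} and~\ref{lm:matrix}, $\bd(A_t)$ is $t$ times the least load of a hierarchy with respect to~$\varphi$. This load is determined by Lemmas~\ref{lm:yes}, \ref{lm:no} and~\ref{lm:always}.

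To obtain the forest, take the hierarchy from Lemma~\ref{lm:always} and assign each row $(\ell,W)$ to the node~$\node{W}$. All nodes are intervals, so each non-leaf node equals $\node{\{j,j+1\}}$ for exactly one~$j$. Hence the number of rows assigned to a node is $t$ times its cost with respect to~$\varphi$, and Lemma~\ref{lm:forest} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:reduction} with $t=1$ and set $d=3h+3$. The matrix $A_1$ has $n=21\cdot2^h$ columns, so $d\le3\log n$. Its branch-width is at most nine by Lemma~\ref{lm:matrix}.
\end{proof}

\section{Lower bounds for algorithms}
\label{sec:lower}

In this section, we derive the consequences of Theorem~\ref{thm:reduction}.

\begin{proof}[Proof of Corollary~\ref{cor:eth} and Theorem~\ref{thm:gap}]
A 3-SAT formula with $\nu\ge2$ variables has $O(\nu^3)$ distinct clauses. It can therefore be reduced in polynomial time to an instance of \textsc{Numerical Matching} with $\sigma k\le\nu^{O(1)}$. So there is an absolute constant~$C$ such that $3h+3\le C\log\nu$. Set $\varepsilon=1/(2C)$.

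For any~$t$, consider the matrix~$A_t$ and $d=t(3h+3)$. By Theorem~\ref{thm:reduction}, $\bd(A_t)=d$ if the formula is satisfiable, and $\bd(A_t)=d+t$ otherwise. We have $2^{\varepsilon d/t}\le\sqrt\nu$. Hence, for fixed~$t$, an algorithm as in the first part of Theorem~\ref{thm:gap} would solve 3-SAT in time $2^{\sqrt\nu}\poly(\nu)$, contrary to ETH. The case $t=1$ is Corollary~\ref{cor:eth}.

For the second part, take $t=\lceil\nu^{1/(2c)}\rceil$. The size of~$A_t$ is still polynomial in~$\nu$. Since $d\le Ct\log\nu$ and $\log d\ge(\log\nu)/(2c)$, we get
\[\frac{\varepsilon d}{c\log d}\le 2\varepsilon Ct=t\qquad\mbox{and}\qquad d^c=O(\sqrt\nu\log^c\nu).\]
So an algorithm as in the second part would solve 3-SAT in time $2^{o(\nu)}$.
\end{proof}

The argument used for Edge Clique Cover in~\cite{CygPP16} also excludes subexponential kernels.

\begin{corollary}
\label{cor:kernel}
Let $\FF$ be a fixed finite field or~$\QQ$. Unless $\mathsf{P}=\NP$, no polynomial-time algorithm transforms every instance $(A,d)$ of the problem of deciding $\bd(A)\le d$ over~$\FF$ into an equivalent instance with $2^{o(d)}$ bits.
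\end{corollary}

\begin{proof}
The problem is in $\NP$, since a hierarchy on the columns is a certificate by Lemma~\ref{lm:hier}. By Theorem~\ref{thm:main}, an instance with $b$ bits can thus be transformed in polynomial time into an equivalent one with $d=O(\log b)$. The assumed algorithm would shrink the latter to $b^{o(1)}$ bits, which is less than~$b$ once $b$ exceeds a constant. At most $b$ repetitions would yield an instance of constant size, and so an $\NP$-hard problem would be solved in polynomial time.
\end{proof}

Two further depth parameters of matrices are optimized over row operations in~\cite{BriKKPS22}. The least primal tree-depth equals the deletion-depth of the column matroid. Whether this is at most~$d$ can be decided in time $n^{O(d)}\poly(|A|)$ directly from the recursive definition, so the problem is quasi-polynomial for $d=O(\log n)$. The \emph{incidence tree-depth} is the tree-depth of the bipartite graph that joins a row to a column when their common entry is non-zero. Here our lower bound carries over by duplicating columns, a device also used in~\cite{BriKKPS22}.

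\begin{corollary}
\label{cor:incidence}
Over every field, it is $\NP$-hard to decide whether a zero-one matrix~$A$ with $n$ columns is row-equivalent to a matrix of incidence tree-depth at most~$d$, even for $d=O(\log n)$. Under ETH, this cannot be decided in time $2^{2^{o(d)}}\poly(|A|)$.
\end{corollary}

\begin{proof}
Let $A'$ be a matrix without zero rows, and let $A''$ arise from it by taking $d+2$ copies of each column. We claim that $\td_D(A')\le d$ if and only if $A''$ has incidence tree-depth at most $d+1$.

Given an elimination forest of the dual graph of~$A'$, attach each non-zero column of~$A''$ as a child of the deepest row in which it is non-zero, and leave the zero columns isolated. This proves one implication. For the other, consider an elimination forest of the incidence graph of~$A''$ of height at most $d+1$. Two rows adjacent in the dual graph have at least $d+2$ common neighbors. These cannot all be their common ancestors, so the two rows are comparable. Likewise, the neighbors of a single row cannot all be its ancestors, so no row is a leaf. The ancestor relation on the rows therefore defines an elimination forest of the dual graph of height at most~$d$.

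Copying columns commutes with row operations. The rows of~$A_1$ are independent, so no matrix row-equivalent to~$A_1$ has a zero row. Hence the claim reduces the instances from the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:eth} to the present problem, and it increases the parameter by one.
\end{proof}

\section{Exact algorithm for integer matrices}
\label{sec:rational}

In this section, we show that Corollary~\ref{cor:eth} is tight over~$\QQ$ for bounded entries. Following~\cite{ChaCKKP22}, we pass to a finite field. The only difference is that we choose the prime according to the bound $2^d$ on the size of circuits and check the result afterwards.

\begin{proof}[Proof of Proposition~\ref{prop:rational}]
We may assume that the rows of~$A$ are independent. Let $A'$ be a row-equivalent matrix in standard form, let $H=(2^d\Delta)^{2^d}$, and find a prime~$p$ with $H<p\le2H$.

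We claim that if $\bd(A)\le d$, then $A'$ can be reduced modulo~$p$ and the reduction has the same column matroid as~$A$. By Proposition~\ref{prop:circuit} and Cramer's rule, the columns of each circuit satisfy a linear dependence whose coefficients are non-zero integers of absolute value at most~$H$. If two bases differ by one exchange, then the ratio of their determinants is, up to sign, a ratio of two such coefficients. Every basis can be reached by exchanges from the basis formed by the pivots. So every non-zero maximal minor of~$A'$ is a ratio of integers not divisible by~$p$. Each non-zero entry of~$A'$ is such a minor up to sign, and the claim follows.

The algorithm reduces $A'$ modulo~$p$, applies Theorem~\ref{thm:finite}, and converts the output into an optimal hierarchy on the columns by Lemma~\ref{lm:hier}. It then computes the load of this hierarchy over~$\QQ$. It reports $\bd(A)>d$ if the reduction is undefined, if Theorem~\ref{thm:finite} gives a negative answer, or if the load exceeds~$d$. This is correct by the claim. Otherwise $\bd(A)\le d$, so the two matroids coincide and the hierarchy is also optimal over~$\QQ$. Lemma~\ref{lm:hier} then yields the required matrix. The running time is $p^{2^{O(d)}}\poly(|A|)=(2\Delta)^{2^{O(d)}}\poly(|A|)$.
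\end{proof}

\section{Approximation in single exponential time}
\label{sec:cubic}

In this section, we prove Theorem~\ref{thm:cubic}. For graphs, the tree-depth is bounded by a polynomial in the tree-width, the logarithm of the length of a longest path, and the height of a largest complete binary tree minor~\cite{KawR18,CzeNP21}. Our argument follows the same plan, applied to the forest from Theorem~\ref{thm:kklm}.

All blocks are now single columns. For non-empty $X\subseteq E$, let $D(X)$ be the least load of a hierarchy on~$X$ with respect to~$\rho$, so that $D(E)=\bd(A)$. A hierarchy on~$X$ \emph{restricts} to a non-empty subset~$X'$ by taking the non-empty intersections of its nodes with~$X'$. In the load of an element of~$X'$, this replaces each term $\kappa(S_1,S_2)$ with $\kappa(S_1\cap X',S_2\cap X')$. Hence $D(X')\le D(X)$ by~\eqref{eq:mono}.

\begin{lemma}
\label{lm:bw}
The branch-width of~$A$ is at most $\bd(A)$.
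\end{lemma}

\begin{proof}
View an optimal hierarchy on~$E$ as a branch-decomposition. For a node~$S$, the maximal nodes $S'$ disjoint from~$S$ partition $E\setminus S$. So $\lambda(S)\le\rho(E)-\rho(S)-\sum_{S'}\rho(S')$. The right side is the total cost of the nodes strictly containing~$S$, which is at most $\bd(A)$.
\end{proof}

Let $A$ be in standard form and let $F$ be an elimination forest of its dual graph. For a row~$y$, let $F_y$ be the subtree formed by~$y$ and its descendants, and let $U_y$ be the union of the supports of the rows in~$F_y$. The pivots in~$U_y$ are exactly those of the rows in~$F_y$. If $y$ and $y'$ are incomparable, then $U_y$ and $U_{y'}$ are disjoint.

We call $F$ \emph{connected} if every $F_y$ induces a connected subgraph of the dual graph. This can be arranged in polynomial time without increasing the height. Indeed, each component of the graph has a vertex that is an ancestor in~$F$ of all its other vertices; we make this vertex a root, delete it, and recurse.

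When a vector of~$R$ is written as a combination of the rows, the coefficient of a row is the entry of the vector in its pivot. Suppose that $y_1,\ldots,y_j$ are pairwise incomparable and that every pivot in a set $X\subseteq E$ lies in $U_{y_1}\cup\cdots\cup U_{y_j}$. Then each vector of~$R_X$ is a sum of vectors of~$R$ supported in the disjoint sets $U_{y_1},\ldots,U_{y_j}$, and so
\begin{equation}
\rho(X)=\rho(X\cap U_{y_1})+\cdots+\rho(X\cap U_{y_j}).\label{eq:additive}
\end{equation}

The \emph{Strahler number} $\st(y)$ is one if $y$ is a leaf of~$F$. Otherwise, let $j$ be the largest Strahler number of a child of~$y$. Then $\st(y)=j+1$ if at least two children attain~$j$, and $\st(y)=j$ if only one does.

\begin{lemma}
\label{lm:strahler}
If $F$ is connected, then $\st(y)\le D(U_y)\le\bd(A)$ for every row~$y$.
\end{lemma}

\begin{proof}
We first show that $\kappa(X,Y)\ge1$ for every partition of~$U_y$ into non-empty sets $X$ and~$Y$. Suppose that $R_{U_y}=R_X\oplus R_Y$. If a row of~$F_y$ has its pivot in~$X$, then its part in~$R_Y$ vanishes on all pivots and so is zero. The same holds with $X$ and $Y$ exchanged. Thus each row of~$F_y$ is supported in~$X$ or in~$Y$. Both cases occur, because the supports cover~$U_y$. This contradicts the connectivity of~$F_y$.

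We now prove $\st(y)\le D(U_y)$ by induction from the leaves. The costs of all nodes of a hierarchy on~$U_y$ add up to $\rho(U_y)\ge1$, so $D(U_y)\ge1$. By the monotonicity of~$D$, it remains to consider the case that $y$ has children $y_1\ne y_2$ with $\st(y_1)=\st(y_2)=\st(y)-1$.

Take an optimal hierarchy on~$U_y$, and let $X$ and $Y$ be the children of its root. Write $U=U_{y_1}\cup U_{y_2}$. By \eqref{eq:additive} and~\eqref{eq:mono},
\[\kappa(X\cap U_{y_1},Y\cap U_{y_1})+\kappa(X\cap U_{y_2},Y\cap U_{y_2})=\kappa(X\cap U,Y\cap U)\le\kappa(X,Y).\]
Since $\kappa(X,Y)\ge1$, one of the two terms on the left, say the first, is smaller than $\kappa(X,Y)$. Restricting the hierarchy to~$U_{y_1}$ therefore decreases the load of every element of~$U_{y_1}$. It follows that $D(U_y)\ge D(U_{y_1})+1\ge\st(y)$.
\end{proof}

\begin{lemma}
\label{lm:build}
Suppose that $F$ has height at most~$4^d$ and that a branch-decomposition of width at most~$w$ is given. For every row~$y$ and every non-empty $X\subseteq U_y$, a hierarchy on~$X$ of load at most $\st(y)(4d+1)w+1$ can be constructed in polynomial time.
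\end{lemma}

\begin{proof}
We use induction on $\st(y)$. The vertices of~$F_y$ with Strahler number $\st(y)$ form a path starting at~$y$. Let $C$ be the set of their pivots, so $|C|\le4^d$. Let $y_1,\ldots,y_j$ be the roots of the forest obtained from~$F_y$ by deleting this path. They have smaller Strahler numbers than~$y$; in particular, $j=0$ if $\st(y)=1$.

Starting with~$X$, we split sets~$S$ along edges of the branch-decomposition. If $|S\cap C|\ge2$, we use an edge with at most two thirds of $S\cap C$ on each side, which exists because the tree has maximum degree at most three. If $|S\cap C|=1$ and $|S|\ge2$, we use the edge incident with the element of $S\cap C$. By~\eqref{eq:mono}, each split costs at most~$w$. Since $(3/2)^{4d}>4^d$, each column takes part in at most $4d$ splits of the first kind and in at most one of the second kind.

Each resulting set~$S$ is a singleton or is disjoint from~$C$. In the latter case, \eqref{eq:additive} holds for all subsets of~$S$. We can thus divide~$S$, using splits of cost zero, into the non-empty sets $S\cap U_{y_i}$ and the remaining single columns. We apply induction to the sets $S\cap U_{y_i}$. A leaf costs at most one, and the bound on the load follows. The construction takes polynomial time, because the sets handled on each level of the recursion are disjoint.
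\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
We may assume that the rows of~$A$ are independent. Apply Theorems~\ref{thm:kklm} and~\ref{thm:os}. If either gives a negative answer, then $\bd(A)>d$; for the latter we use Lemma~\ref{lm:bw}. Otherwise, we may assume that $A$ is in standard form, and we have a connected elimination forest~$F$ of height at most~$4^d$ and a branch-decomposition of width at most $3d+1$.

If some row has Strahler number larger than~$d$, then $\bd(A)>d$ by Lemma~\ref{lm:strahler}. If not, we divide~$E$ into the sets $U_y$ for the roots~$y$ of~$F$ and the individual zero columns, which costs nothing by~\eqref{eq:additive}. Applying Lemma~\ref{lm:build} to each of the sets~$U_y$ gives a hierarchy on~$E$ of load at most $d(4d+1)(3d+1)+1$. The construction in Lemma~\ref{lm:hier} turns it into the required matrix.
\end{proof}

\end{document}
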